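# Stein's Method of Moments under Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under long memory, sample means converge more slowly than $n^{-1/2}$, and the usual estimators of a marginal parameter inherit the slow rate. We show that this loss can be avoided without a model for the dependence. We construct an explicit Stein estimator whose test functions are chosen by the data. It is $\sqrt n$-consistent for unknown functions of Gaussian or linear long-memory processes, however strong the memory, provided that no score lies in a certain finite-dimensional space. This condition is also necessary for the existence of a bounded, non-degenerate estimating function with the parametric rate. In the Gaussian case, one further step gives an asymptotically normal estimator with the smallest covariance matrix available to estimating functions, together with a consistent estimate of that matrix. Under a Gaussian copula, the condition holds for the gamma, beta, Nakagami, Cauchy, Student and truncated normal families. It can fail on an open set of parameters only if the model contains a transformed normal family, and for such models we prove that strong memory slows down every estimator.

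## 1 Introduction

Fitting a parametric distribution to the values of a time series is a routine task in hydrology, finance and signal processing. Often the marginal model is trusted far more than any model for the dependence. One then solves an estimating equation $n^{-1}\sum_t\psi_\theta(X_t)=0$ that involves one observation at a time, as in pseudo-maximum likelihood or the generalised method of moments [14].

Ebner, Fischer, Gaunt, Picker and Swan [11] obtain a large supply of such equations by applying a Stein operator to test functions. Their estimators are usually explicit, and they are consistent for stationary ergodic processes. Asymptotic normality is proved in [11] under a short-memory condition, and optimal test functions are found for i.i.d. data. Later work [16, 19] studies the choice of test functions in connection with score matching.

The outlook is less favourable when correlations decay like $t^{-D}$ with $0<D<1$. The empirical process then typically fluctuates at the scale $n^{-D/2}$ [10, 15], and for a Gaussian location parameter the usual M-estimators are equivalent to the sample mean [5]. Faster rates arise when leading Hermite terms cancel, as in some tests of normality [6]. Whittle's estimator of spectral parameters also has rate $n^{-1/2}$ for Gaussian data [12], but it can lose this rate after a nonlinear transformation [13]. Bai and Taqqu [2] argue that such cancellations are destroyed by small unknown perturbations, so that the slow rate is the one to expect in practice.

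We show that the freedom to choose test functions allows the cancellation to be learned from the data. Our estimators use no information about the dependence, not even whether the memory is long or short. There are three main results.

1. **The parametric rate** (Theorems 3.2 and 3.3). Let $X_t$ be an unknown function of several hidden Gaussian sequences, or of a linear process. An explicit iteration of Stein estimators is $\sqrt n$-consistent whenever some bounded estimating function achieves this rate, even one designed with full knowledge of the process. We give an exact criterion for this in terms of the score.
2. **Optimal functions** (Theorem 3.5). In the Gaussian case, one more step gives a normal limit, the smallest covariance matrix among estimating functions, and valid Wald confidence regions. For i.i.d. data the same estimator is efficient.
3. **The exceptional families** (Theorem 4.1). Under a Gaussian copula, the criterion holds on an open dense set of parameters unless the model contains a transformed normal family. It holds at every parameter value for every family treated in [11], apart from the normal family.

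For example, the mean of a gamma series with a long-memory Gaussian copula can be estimated at rate $n^{-1/2}$, although the rate of the sample mean may be an arbitrarily small power of $n$. We are not aware of an earlier estimator of marginal parameters that has the parametric rate under long memory of unknown form.

The construction combines several known ideas. Ridge weighting of infinitely many moment conditions is due to Carrasco and Florens [8]. Our weights are self-normalisers in the spirit of [17], and the geometric decrease of the ridge parameter comes from Bakushinskii [3]. The mechanism resembles fractional cointegration [9]: the Stein identities share finitely many long-memory components, which suitable linear combinations remove. The additional difficulty is that the series to be combined depend on the unknown parameter, for which only a slowly converging estimate is available at the start. Proofs are collected in the Appendix.

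*Notation.* We write $\mathbb H=\ell^2$. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert or operator norm, and $A^*$ is the adjoint of $A$. A scalar added to an operator stands for that multiple of the identity. We put $\langle t\rangle=1+|t|$. The standard normal CDF and density are $\Phi$ and $\varphi$. The orthonormal Hermite polynomials are $h_k$, and $h_\nu(z)=\prod_c h_{\nu_c}(z_c)$ for a multi-index $\nu$. Positive constants $C$ and $\epsilon$ may change from line to line.

## 2 Elements of Stein's Method and Long Memory

Let $\Theta\subset\mathbb R^p$ be open, and let $\mathbb P_\theta$, $\theta\in\Theta$, be distinct distributions on an open interval $\mathcal X$. Their densities, CDFs and scores are $p_\theta$, $F_\theta$ and $s_\theta=\partial_\theta\log p_\theta$. As in [11], we use the density approach operator

$$\mathcal A_\theta f=\frac{(\tau_\theta p_\theta f)'}{p_\theta}.$$

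We assume throughout that $p_\theta(x)$ and $\tau_\theta(x)$ are positive and $C^3$ in $(\theta,x)$, and that the Fisher information $I(\theta)$ is nonsingular. We also assume that, on compact subsets of $\Theta$, the functions $\partial_\theta p_\theta$ have an integrable envelope and $\mathbb E_\theta\|s_\theta\|^4$ is bounded.

Fix test functions $f_1,f_2,\ldots\in C_c^1(\mathcal X)$ such that every $f\in C_c^1(\mathcal X)$ is a $C^1$-limit of linear combinations supported in a common compact set. Dyadic quadratic B-splines will do. After multiplying the $f_i$ by small constants, we have

$$\sum_{i\ge1}\ \max_{0\le k\le2}\ \sup_{\theta\in\Theta',\,x\in\mathcal X}\|\partial_\theta^k\mathcal A_\theta f_i(x)\|^2<\infty\qquad\text{for every compact }\Theta'\subset\Theta. \tag{1}$$

We collect the Stein identities in the vector $g_\theta(x)=(\mathcal A_\theta f_i(x))_{i\ge1}\in\mathbb H$.

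The observations $X_1,\ldots,X_n$ come from a strictly stationary ergodic process with marginal distribution $\mathbb P_{\theta_0}$. Write $g=g_{\theta_0}$, $s=s_{\theta_0}$ and $B=\mathbb E[\partial_\theta g_{\theta_0}]$, which is a linear map from $\mathbb R^p$ to $\mathbb H$. Functions without an argument are evaluated at $X_0$.

**Lemma 2.1.** *We have $\mathbb E[g]=0$ and $B=-\mathbb E[gs^\top]$. If $w\in L^1(\mathbb P_{\theta_0})$ and $\mathbb E[gw]=0$, then $w$ is almost everywhere constant.*

We next describe the two standard classes of long-memory processes. In both, $X_t=G(Z_t)$, where $G$ is any measurable function that produces the marginal $\mathbb P_{\theta_0}$. Neither $G$ nor the law of $Z$ is known to the statistician.

**Example 2.2** (Gaussian class). Let $Z_t\in\mathbb R^d$ have independent, standardised, stationary Gaussian components with correlation functions $r_1,\ldots,r_d$. For some $D=(D_1,\ldots,D_d)\in(0,\infty)^d$, suppose that

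$$|r_c(t)|\le C\langle t\rangle^{-D_c},\qquad\text{and}\qquad \liminf_{t\to\infty}t^{D_c}r_c(t)>0\ \text{ if }D_c\le1 .$$

Components with $D_c>1$ allow for independent or short-memory noise. Put

$$\Lambda=\{\nu\in\mathbb N_0^d:0<\nu\cdot D\le1\},\qquad w_\nu(X_0)=\mathbb E[h_\nu(Z_0)\mid X_0].$$

We write $r^\nu=\prod_c r_c^{\nu_c}$. The special case $d=1$, $G=F_{\theta_0}^{-1}\circ\Phi$ is the *Gaussian copula*.

**Example 2.3** (Linear class). Let $Z_t=\varepsilon_t+\sum_{i\ge1}a_i\varepsilon_{t-i}$, where $i^{(1+D)/2}a_i$ has a finite positive limit, $0<D<1$ and $1/D\notin\mathbb N$. Let $m=\lfloor1/D\rfloor$. The $\varepsilon_t$ are i.i.d. with mean zero, variance one and a finite fourth moment, and their density has $m+1$ continuous integrable derivatives. With $q$ the density of $Z_0$, put

$$\Lambda=\{1,\ldots,m\},\qquad w_\nu(X_0)=(-1)^\nu\,\mathbb E\big[(q^{(\nu)}/q)(Z_0)\mid X_0\big].$$

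In both classes we call $\mathcal V=\operatorname{span}\{w_\nu:\nu\in\Lambda\}$ the *memory space*. It is a finite-dimensional space of centred functions, and it is unknown.

**Example 2.4** (Gamma distribution). For $\Gamma(\alpha,\beta)$ we have $\mathcal A_\theta f(x)=xf'(x)+(\alpha-\beta x)f(x)$. The pseudo-MLE and the moment, logarithmic and two-step estimators in [11] all estimate $\alpha/\beta$ by the sample mean. Under a Gaussian copula, $\mathbb E[X_0Z_0]>0$ because $G$ is increasing. For $D<1$, the error of the sample mean is therefore of exact order $n^{-D/2}$.

## 3 Stein's Method of Moments under Long Memory

### 3.1 Definition and properties

Put $\bar g(\theta)=n^{-1}\sum_{t\le n}g_\theta(X_t)$ and $\bar B(\theta)=\partial_\theta\bar g(\theta)$. For a positive definite operator $W$ on $\mathbb H$, define the update

$$\Psi(\theta,W)=\theta-\big(\bar B(\theta)^*W\bar B(\theta)\big)^{-1}\bar B(\theta)^*W\bar g(\theta). \tag{2}$$

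If the inverse does not exist or the result lies outside $\Theta$, we leave $\theta$ unchanged. When $\mathcal A_\theta$ is affine in $\theta$, as in Example 2.4, (2) is exactly the Stein estimator of [11] for the $p$ test functions $\bar B^*W(f_1,f_2,\ldots)^\top$.

The weights are computed from block sums. Let $K_n=\lceil\log n\rceil$. For $2\le K\le K_n$, put $N=\lfloor n/K\rfloor$ and $I_j=\{(j-1)N+1,\ldots,jN\}$, and define

$$U_{K,j}(\theta)=\frac1{\sqrt N}\sum_{t\in I_j}g_\theta(X_t),\qquad S_K(\theta)=\frac1K\sum_{j=1}^K\big(U_{K,j}(\theta)-\bar U_K(\theta)\big)^{\otimes2},\qquad S(\theta)=\sum_{K=2}^{K_n}\frac{S_K(\theta)}{K^2}.$$

Here $\bar U_K$ is the average of the $U_{K,j}$ over $j$.

Let $\tilde\theta_n$ be a first-step estimator, and let $M$ be the least integer with $4^M\ge1+n\|\bar g(\tilde\theta_n)\|^2$. Starting from $\theta^{(0)}=\tilde\theta_n$, set

$$\theta^{(l+1)}=\Psi\Big(\theta^{(l)},\big(S(\theta^{(l)})+4^{M-l}\big)^{-1}\Big),\quad 0\le l\le M,\qquad \hat\theta_n=\theta^{(M+1)}. \tag{3}$$

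The operator $S$ is large in the directions that carry long memory, so these directions receive little weight. They are located only as accurately as the current value of $\theta$ permits. For this reason the ridge parameter is lowered gradually.

Our first theorem applies to any stationary ergodic process.

**Assumption 3.1.**

**(a)** $\tilde\theta_n\to\theta_0$ in probability.

**(b)** There is a bounded linear map $Q:\mathbb H\to\mathbb R^p$ with $QB=\mathrm{Id}$ and $\mathbb E\|\sum_{t\le n}Qg(X_t)\|^2=O(n)$.

**(c)** The sequence $T_n^2=n\langle\bar g(\theta_0),(S(\theta_0)+1)^{-1}\bar g(\theta_0)\rangle$ is bounded in probability.

No rate is required in (a). One may use an estimator from [11]. Alternatively, as in [4], one may minimise $\|\bar g(\theta)\|$ over a compact set containing $\theta_0$. This is consistent because Lemma 2.1, applied at $\theta$ with $w=p_{\theta_0}/p_\theta$, shows that $\mathbb E[g_\theta]$ vanishes only at $\theta_0$. Part (b) says that good test functions exist, but they need not be known. Part (c) says that the variation between blocks is large enough to account for the size of the overall mean.

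**Theorem 3.2.** *Under Assumption 3.1, $\hat\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2})$.*

The next theorem settles when these assumptions hold in our two classes. Recall that $-\mathbb E[\psi s^\top]$ is the expected Jacobian of a regular estimating function whose value at $\theta_0$ is $\psi$.

**Theorem 3.3.** *Let the process belong to the Gaussian or the linear class. Then Assumption 3.1(c) holds, and the following statements are equivalent.*

*(i) No score lies in the memory space:*

$$c^\top s\notin\mathcal V\qquad\text{for all }c\in\mathbb R^p\setminus\{0\}. \tag{4}$$

*(ii) Assumption 3.1(b) holds.*

*(iii) There is a bounded centred $\psi:\mathcal X\to\mathbb R^p$ such that $\mathbb E[\psi s^\top]$ is invertible and $\mathbb E\|\sum_{t\le n}\psi(X_t)\|^2=O(n)$.*

*In particular, under (4), $\hat\theta_n$ is $\sqrt n$-consistent for every consistent first-step estimator.*

The score equation of the pseudo-MLE has short memory only if the score is *orthogonal* to $\mathcal V$. Condition (4) asks merely that no score be *contained* in $\mathcal V$.

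**Remark 3.4.** Suppose that the test functions are scaled so that the $i$th term in (1) is $O(4^{-i})$. Then all but the first $\lceil\log_2n\rceil$ of them may be dropped. This changes $g_\theta$ and its derivatives by $O(1/n)$, and hence every normalised sum in the proofs by $O(n^{-1/2})$, which affects none of the arguments. With probability tending to one, the computation then consists of $O(\log n)$ linear systems of size $O(\log n)$.

### 3.2 Optimal functions

In this section the process belongs to the Gaussian class. We assume in addition that

$$\gamma_\nu=\sum_{t\in\mathbb Z}r^\nu(t)>0\qquad\text{whenever }\nu\cdot D>1. \tag{5}$$

These numbers are always finite and nonnegative. Condition (5) holds, for example, if all correlations are nonnegative.

Let $\mathcal S$ be the space of centred functions in $L^2(\mathbb P_{\theta_0})$ that are orthogonal to $\mathcal V$. We show in the Appendix that $\mathcal S$ consists precisely of the centred functions whose partial sums have variance $O(n)$. We also show that the long-run covariance

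$$\Gamma(\psi,\phi)=\sum_{t\in\mathbb Z}\mathbb E[\psi(X_0)\phi(X_t)]$$

is an inner product on $\mathcal S$ equivalent to that of $L^2$. By the Riesz representation theorem there is a unique $\psi^\star\in\mathcal S^p$ with

$$\Gamma(\psi^\star,\phi)=\mathbb E[s\phi]\qquad\text{for all }\phi\in\mathcal S.$$

We put $J=\mathbb E[\psi^\star s^\top]=\Gamma(\psi^\star,\psi^{\star\top})$. The equation $\mathcal A_{\theta_0}f=\psi^\star$ takes the place of the equation $\mathcal A_{\theta_0}f=s$ that defines the optimal functions in [11].

The function $\psi^\star$ depends on the unknown law of the process. Nevertheless, one more update is enough to exploit it. Define

$$W_n=\Big(S_{K_n}(\hat\theta_n)+\frac1{\log K_n}\Big)^{-1},\qquad \hat\theta_n^\star=\Psi(\hat\theta_n,W_n),\qquad \hat J_n=\bar B(\hat\theta_n)^*W_n\bar B(\hat\theta_n).$$

**Theorem 3.5.** *Let the process belong to the Gaussian class and satisfy (5). Then $J$ is positive definite if and only if (4) holds. In that case, for every consistent first-step estimator,*

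$$\sqrt n(\hat\theta_n^\star-\theta_0)=\frac{1}{\sqrt n}\sum_{t=1}^nJ^{-1}\psi^\star(X_t)+o_{\mathbb P}(1)\ \xrightarrow{\,d\,}\ N(0,J^{-1}),\qquad \hat J_n\xrightarrow{\,\mathbb P\,}J.$$

*Moreover, if $\psi\in\mathcal S^p$ and $A=\mathbb E[\psi s^\top]$ is invertible, then $A^{-1}\Gamma(\psi,\psi^\top)A^{-\top}\succeq J^{-1}$.*

Thus $n(\hat\theta_n^\star-\theta_0)^\top\hat J_n(\hat\theta_n^\star-\theta_0)$ is asymptotically $\chi_p^2$. Confidence regions require neither an estimate of $D$ nor the quantiles of a non-Gaussian limit. For i.i.d. data, $\mathcal V=\{0\}$ and $J=I(\theta_0)$.

## 4 Applications

### 4.1 Gaussian copulas

For a Gaussian copula with correlation function $r$, we have $Z_t=z_{\theta_0}(X_t)$, where $z_\theta=\Phi^{-1}\circ F_\theta$. The memory space consists of the centred polynomials in $z_{\theta_0}$ of degree at most $1/D$. With $s_k=\mathbb E[s(X_0)h_k(Z_0)]$, we obtain

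$$I(\theta_0)=\sum_{k\ge1}s_ks_k^\top,\qquad J=\sum_{k>1/D}\frac{s_ks_k^\top}{\sum_{t\in\mathbb Z}r(t)^k}. \tag{6}$$

Long memory therefore removes only finitely many terms of the Fisher information.

A *normal curve* in the model is a $C^1$ curve $\theta(u)$, with $\theta'(u)\ne0$, for which there is an increasing bijection $H:\mathcal X\to\mathbb R$ such that $H(X)\sim N(\mu(u),\sigma(u)^2)$ under $\mathbb P_{\theta(u)}$. The normal and lognormal models contain such curves. Let $\mathcal R_D$ be the set of correlation functions with $1/4\le\langle t\rangle^Dr(t)\le4$ for all $t$.

**Theorem 4.1.** *Let $0<D<1$, and consider Gaussian copulas with $r\in\mathcal R_D$.*

*(i) If the model contains no normal curve, then (4) holds on an open dense subset of $\Theta$. Let $\Theta'$ be a compact subset of this set, and let $\tilde\theta_n$ minimise $\|\bar g(\theta)\|$ over $\Theta'$. Then $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically tight, uniformly over $\theta_0\in\Theta'$ and $r\in\mathcal R_D$.*

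*(ii) If the model contains a normal curve, there is $\delta>0$ such that, for all large $n$, every estimator $\check\theta_n$ satisfies*

$$\sup_{u}\ \sup_{r\in\mathcal R_D}\ \mathbb P_{\theta(u),r}\big(\|\check\theta_n-\theta(u)\|\ge\delta n^{-D}\big)\ge\tfrac14 .$$

*If $\sigma$ is constant along the curve, then $n^{-D}$ may be replaced by $n^{-D/2}$.*

For $D<1/2$, part (ii) excludes the parametric rate for all estimators, including those that use the joint distribution of the sample.

### 4.2 Gamma, Nakagami, Cauchy and other distributions

For concrete families, (4) can usually be read off from one tail.

**Lemma 4.2.** *Suppose that each component of $s(x)$ is a constant multiple of $\log F_{\theta_0}(x)$, possibly zero, plus $O(1)$ as $x$ tends to the left endpoint of $\mathcal X$. Then (4) holds for Gaussian copulas with every $D>0$.*

For the gamma distribution, $s(x)$ equals $(\log x,-x)^\top$ up to a constant, and $\log F_\theta(x)=\alpha\log x+O(1)$ as $x\downarrow0$. Hence the lemma applies. In the setting of Example 2.4, under (5), $\hat\alpha_n^\star/\hat\beta_n^\star$ is a $\sqrt n$-consistent and asymptotically normal estimator of the mean for every $D$.

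The Nakagami and beta distributions are treated in the same way. For Student's $t$ and the generalised logistic distribution, $\log|x|$ and $x$ respectively take the role of $\log x$. For the Cauchy, two-sided truncated normal, Lomax, truncated inverse-gamma and exponential polynomial models, the score is bounded near the left endpoint. This covers all non-normal families in [11], at every parameter value.

### 4.3 Student's $t$-distribution with stochastic volatility

Let $X_t=\varepsilon_t/\sqrt{V_t}$, where the $\varepsilon_t$ are i.i.d. standard normal. The process $V_t$ is independent of them, and has marginal $\Gamma(\theta/2,\theta/2)$ and a long-memory Gaussian copula. Then $X_t$ has the $t_\theta$ distribution and belongs to the Gaussian class with $d=2$. Here the long-memory component is hidden by noise.

The score of $X_0$ is $\mathbb E[s^V(V_0)\mid X_0]$, where $s^V$ is the score of the density $p^V$ of $V_0$. If it belonged to $\mathcal V$, there would be a polynomial $\pi$ in the normal score $z(v)$ of $V_0$ such that

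$$\int_0^\infty\{s^V(v)-\pi(z(v))\}\sqrt v\,e^{-vx^2/2}p^V(v)\,dv=0\qquad\text{for all }x.$$

Uniqueness of Laplace transforms gives $s^V=\pi\circ z$, contrary to Lemma 4.2. So (4) holds for every $\theta$ and every $D$.

### 4.4 The scale of a linear process

Let $X_t=\theta Z_t$, where $Z$ is as in Example 2.3 and has a known marginal density $q$ whose scale family meets our standing assumptions. If (4) fails, then $(xq)'$ is a linear combination of $q',\ldots,q^{(m)}$. Taking Fourier transforms, we find that the characteristic function $\hat q$ solves $\hat q'=\pi\hat q$ for a polynomial $\pi$. It is thus the exponential of a polynomial, and $q$ is normal by Marcinkiewicz's theorem [18]. Hence $\hat\theta_n$ is $\sqrt n$-consistent whenever the marginal is not normal.

## 5 Discussion

For a marginal parameter, the rate under long memory need not be the rate in the ergodic theorem. In the classes studied here, the Stein identities contain enough information to locate the long-memory components and remove them.

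Condition (4) concerns the model and the process together. It fails for a location parameter of a linear process. It also fails for the rate parameter of a gamma series built as a sum of squares of Gaussian sequences with $D\le1/2$. The optimality in Theorem 3.5 is among estimating functions of one observation, and a correct model for the dependence may allow a smaller variance.

Our results are asymptotic and rely on a correctly specified marginal. By (6), $J$ can be small when $D$ is small, so large samples may be needed, and we have not carried out a simulation study. The limit distribution in the linear class remains open, as does the case of an infinite-dimensional memory space.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Since $f_i$ has compact support, $\int(\mathcal A_\theta f_i)p_\theta=0$ for all $\theta$. Differentiating this identity gives the formula for $B$.

If $\mathbb E[gw]=0$, then $w$ is locally integrable and $\int w\,(\tau_{\theta_0}p_{\theta_0}f)'=0$ for every $f=f_i$. By approximation the same holds for all $f\in C_c^1(\mathcal X)$. Multiplication by $\tau_{\theta_0}p_{\theta_0}$ is a bijection of $C_c^1(\mathcal X)$, so the distributional derivative of $w$ vanishes. $\square$

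### A.2 Proof of Theorem 3.2

Write $y(\theta)=\sqrt n\,\bar g(\theta)$ and $e(\theta)=\sqrt n\|\theta-\theta_0\|$. We have $S(\theta)=\Delta(\theta)\Delta(\theta)^*$, where $\Delta(\theta)$ has the columns $K^{-3/2}(U_{K,j}(\theta)-\bar U_K(\theta))$.

*Perturbation bounds.* Let $\bar B_{K,j}$ be the mean of $\partial_\theta g_{\theta_0}(X_t)$ over $I_j$. On a closed ball around $\theta_0$, Taylor's theorem and (1) give

$$U_{K,j}(\theta)-U_{K,j}(\theta_0)=\sqrt N\,\big\{B+(\bar B_{K,j}-B)+O(\|\theta-\theta_0\|)\big\}(\theta-\theta_0). \tag{7}$$

Centring over $j$ removes the term $B$ and does not increase sums of squares. All block lengths are at least $\lfloor n/K_n\rfloor$, so the mean ergodic theorem gives $\mathbb E\sum_KK^{-3}\sum_j\|\bar B_{K,j}-B\|^2\to0$. Hence there is $\omega_n=o_{\mathbb P}(1)$ such that, throughout the ball and with $\eta(\theta)=\omega_n+C\|\theta-\theta_0\|$,

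$$\begin{gathered}\|\bar B(\theta)-B\|\le\eta(\theta),\qquad \|\Delta(\theta)-\Delta(\theta_0)\|\le\eta(\theta)e(\theta),\\ \|y(\theta)-y(\theta_0)-\sqrt n\,\bar B(\theta)(\theta-\theta_0)\|\le\eta(\theta)e(\theta).\end{gathered} \tag{8}$$

By Assumption 3.1(b), $\|Q\Delta(\theta_0)\|$ and $\|Qy(\theta_0)\|$ have bounded second moments. Together with (c), this shows that for a large constant $A\ge1$ the event

$$\max\{T_n,\ \|Q\|,\ \|Q\Delta(\theta_0)\|,\ \|Qy(\theta_0)\|\}\le A$$

has probability as close to one as we wish. We work on this event. Put $\rho=(S(\theta_0)+1)^{-1}y(\theta_0)$ and $\beta=\Delta(\theta_0)^*\rho$. Then

$$y(\theta_0)=\Delta(\theta_0)\beta+\rho,\qquad \|\beta\|^2+\|\rho\|^2=T_n^2\le A^2. \tag{9}$$

*One update.* Let $\lambda\ge1$, and let $\theta$ be a point of the ball with $\eta(\theta)\le1/(4A)$ and $\eta(\theta)e(\theta)\le\sqrt\lambda$. Put $W=(S(\theta)+\lambda)^{-1}$ and $\|v\|_W^2=\langle v,Wv\rangle$. For all vectors $x$ and $v$,

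$$\|\Delta(\theta)x\|_W\le\|x\|,\qquad \|v\|_W\le\lambda^{-1/2}\|v\|. \tag{10}$$

Since $\|Q\bar B(\theta)-\mathrm{Id}\|\le1/2$, the map $\bar B=\bar B(\theta)$ is injective. The right-hand side $\theta^+$ of (2) is therefore defined, and

$$\sqrt n(\theta^+-\theta_0)=-(\bar B^*W\bar B)^{-1}\bar B^*Wz,\qquad z=y(\theta)-\sqrt n\,\bar B(\theta-\theta_0). \tag{11}$$

By (8) and (9), $\|z-\Delta(\theta)\beta\|\le3A\sqrt\lambda$. So $\|z\|_W\le4A$ by (10). By (11), the vector $v=\sqrt n\,\bar B(\theta^+-\theta_0)$ is a $W$-orthogonal projection of $-z$. Hence $\|v\|_W\le4A$ as well. Moreover,

$$\|QW^{-1/2}\|\le\|Q\Delta(\theta)\|+\sqrt\lambda\,\|Q\|\le3A\sqrt\lambda .$$

It follows that

$$e(\theta^+)\le2\|Qv\|\le24A^2\sqrt\lambda. \tag{12}$$

*Iteration.* Let $\lambda_l=4^{M-l}$. Consistency of $\tilde\theta_n$ and the ergodic theorem give $\lambda_0/n\to0$ in probability. Thus, with probability tending to one, $\tilde\theta_n$ and all points with $e(\theta)\le48A^2\sqrt{\lambda_0}$ lie in the ball and satisfy $\eta(\theta)\le1/(48A^2)$. Applying $Q$ to the last expression in (8) gives

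$$e(\tilde\theta_n)\le2\big\{A\sqrt{\lambda_0}+A+A\eta(\tilde\theta_n)e(\tilde\theta_n)\big\},$$

so that $e(\tilde\theta_n)\le8A\sqrt{\lambda_0}$. If $e(\theta^{(l)})\le48A^2\sqrt{\lambda_l}$, then (12) applies and gives $e(\theta^{(l+1)})\le48A^2\sqrt{\lambda_{l+1}}$. By induction, $e(\hat\theta_n)\le24A^2$. $\square$

### A.3 Proof of Theorem 3.3

We first isolate the long-memory components. Part (ii) of the next lemma is a form of the reduction principle [10, 15]. For the linear class we adapt the martingale argument of [15, 23].

**Lemma A.1.** *In both classes there are centred stationary sequences $Y_{\nu,t}$, $\nu\in\Lambda$, mutually uncorrelated at all lags, with the following properties.*

*(i) The variance $b_\nu(n)^2=\operatorname{Var}(\sum_{t\le n}Y_{\nu,t})$ is of exact order $n^{2-\nu\cdot D}$ if $\nu\cdot D<1$, and $n\log n$ if $\nu\cdot D=1$.*

*(ii) For every bounded centred $\phi:\mathcal X\to\mathbb H$, the remainder $R_t=\phi(X_t)-\sum_{\nu\in\Lambda}\mathbb E[\phi w_\nu]Y_{\nu,t}$ satisfies $\mathbb E\|\sum_{t\le n}R_t\|^2=O(n)$.*

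*(iii) Let $\xi_j=(b_\nu(N)^{-1}\sum_{t\in I_j}Y_{\nu,t})_{\nu\in\Lambda}$ and $\Sigma=K^{-1}\sum_j(\xi_j-\bar\xi)(\xi_j-\bar\xi)^\top$. Then*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P(\|\Sigma-\mathrm{Id}\|\ge1/2)=0.$$

*In the Gaussian class, $\mathbb E\|\Sigma-\mathrm{Id}\|\le CK^{-\epsilon}$ for all $K$ and all large $N$.*

*Proof for the Gaussian class.* Take $Y_{\nu,t}=h_\nu(Z_t)$. Since $\mathbb E[h_\nu(Z_0)h_{\nu'}(Z_t)]=\mathbf 1\{\nu=\nu'\}r^\nu(t)$, part (i) follows by summation.

Every $\nu$ with $\nu\cdot D>1$ dominates one of finitely many minimal such indices, and $|r_c|\le1$. Hence there are $D_*>1$ and $C$ such that

$$\nu\cdot D\ge D_*\quad\text{and}\quad|r^\nu(t)|\le C\langle t\rangle^{-D_*}\qquad\text{whenever }\nu\cdot D>1. \tag{13}$$

Expanding $\phi\circ G$ in Hermite polynomials now gives (ii), even for square-integrable $\phi$, with the bound $Cn\,\mathbb E\|\phi\|^2$.

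For (iii) we use the diagram formula [21]. It expresses a joint moment of the variables $h_{\nu_i}(Z_{t_i})$ as a sum over loopless multigraphs with coloured edges, in which vertex $i$ meets $\nu_{i,c}$ edges of colour $c$. An edge of colour $c$ between $i$ and $k$ contributes the factor $r_c(t_i-t_k)$. The joint cumulant is the sum over the connected multigraphs. We give an edge of colour $c$ the *weight* $D_c$, and put $D_{\min}=\min_cD_c$.

Let $|j-l|\ge2$, and consider $\operatorname{Cov}(\xi_{j,\nu}\xi_{j,\nu'},\xi_{l,\nu}\xi_{l,\nu'})$. Only graphs with an edge between the two blocks contribute. Let $y\ge D_{\min}$ be the total weight of such edges. The weight $x$ of the edges inside either block satisfies $2x+y=(\nu+\nu')\cdot D\le2$, so $x<1$. The contribution of the graph is therefore at most

$$\frac{C\,(N^{2-x})^2(N|j-l|)^{-y}}{b_\nu(N)^2\,b_{\nu'}(N)^2}\le C|j-l|^{-D_{\min}}.$$

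Similarly, $|\operatorname{Cov}(\xi_{j,\nu},\xi_{l,\nu})|\le C|j-l|^{-D_{\min}}$. For $|j-l|\le1$, both covariances are bounded by hypercontractivity [20]. As $\mathbb E[\xi_j\xi_j^\top]=\mathrm{Id}$, part (iii) follows.

*Proof for the linear class.* Take

$$Y_{k,t}=\sum_{1\le i_1<\cdots<i_k}a_{i_1}\cdots a_{i_k}\,\varepsilon_{t-i_1}\cdots\varepsilon_{t-i_k},\qquad Y_{0,t}=1.$$

By [1, Theorem 3.4], part (i) holds, and the standardised partial sum processes for $k=1,\ldots,m$ converge jointly, in finite-dimensional distributions, to Hermite processes of orders $1,\ldots,m$ driven by one Brownian measure. The unit increments of the limit are centred and have identity covariance. They are shifts of a functional of white noise, and so they are ergodic. This proves (iii).

For (ii), put $\chi(y)=\mathbb E[\phi(G(y+\varepsilon_0))]$ and $Z_t^-=Z_t-\varepsilon_t$. The function $\chi$ has $m+1$ bounded derivatives, and $\mathbb E[\chi^{(k)}(Z_0^-)]=\mathbb E[\phi w_k]$ for $1\le k\le m$. The variables $\phi(X_t)-\chi(Z_t^-)$ are bounded martingale differences. It thus suffices to bound the partial sums of $R_t^{(m)}$, where

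$$R_t^{(j)}=\chi^{(m-j)}(Z_t^-)-\sum_{k=0}^j\mathbb E[\chi^{(m-j+k)}(Z_0^-)]\,Y_{k,t},\qquad 0\le j\le m.$$

Let $\mathcal F_t=\sigma(\varepsilon_u:u\le t)$ and $\mathcal P_t=\mathbb E[\,\cdot\mid\mathcal F_t]-\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. For $t\ge1$, let $\pi_j(t)$ be the $L^2$ norm of $\mathcal P_0R_t^{(j)}$. Since $\chi^{(m)}$ is Lipschitz, $\pi_0(t)\le C|a_t|$.

For $j\ge1$, expand $\chi^{(m-j)}(Z_t^-)$ to first order around $Z_t^--a_t\varepsilon_0$, which is independent of $\varepsilon_0$. This gives

$$\mathcal P_0\chi^{(m-j)}(Z_t^-)=a_t\varepsilon_0\,\mathbb E[\chi^{(m-j+1)}(Z_t^-)\mid\mathcal F_{-1}]+O_{L^2}(a_t^2).$$

We also have $\mathcal P_0Y_{k,t}=a_t\varepsilon_0\mathbb E[Y_{k-1,t}\mid\mathcal F_{-1}]$. Hence $\mathcal P_0R_t^{(j)}=a_t\varepsilon_0\mathbb E[R_t^{(j-1)}\mid\mathcal F_{-1}]+O_{L^2}(a_t^2)$, and

$$\pi_j(t)\le|a_t|\Big(\sum_{u>t}\pi_{j-1}(u)^2\Big)^{1/2}+Ca_t^2 .$$

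By induction, $\pi_j(t)\le C(t^{-(1+(j+1)D)/2}+t^{-1-D})$. This is summable for $j=m$, because $(m+1)D>1$. Finally, $\sum_{t\le n}R_t^{(m)}=\sum_{u\ge1}\sum_{t\le n}\mathcal P_{t-u}R_t^{(m)}$, and each inner sum has orthogonal terms. Its $L^2$ norm is therefore at most $\sqrt n\sum_u\pi_m(u)$. $\square$

*Proof of Theorem 3.3.* Apply Lemma A.1 to $\phi=g$. Put $v_\nu=\mathbb E[gw_\nu]$, and define

$$Lx=\sum_{\nu\in\Lambda}\frac{b_\nu(N)}{\sqrt N}\,x_\nu v_\nu,\qquad \zeta_\nu=\frac{\sqrt{N/n}}{b_\nu(N)}\sum_{t\le n}Y_{\nu,t},\qquad \tilde R_j=\frac1{\sqrt N}\sum_{t\in I_j}R_t .$$

Then

$$U_{K,j}(\theta_0)=L\xi_j+\tilde R_j,\qquad y(\theta_0)=L\zeta+\frac1{\sqrt n}\sum_{t\le n}R_t. \tag{14}$$

Fix $K$ so large that $\Sigma\succeq1/2$ with probability close to one for all large $n$. For this $K$, the variables $\xi_j$, $\tilde R_j$ and $\zeta$ are $O_{\mathbb P}(1)$. On the event $\Sigma\succeq1/2$, put $\beta_j=K^{-1}(\xi_j-\bar\xi)^\top\Sigma^{-1}\zeta$. These numbers are $O_{\mathbb P}(1)$ and satisfy $\sum_j\beta_j(\xi_j-\bar\xi)=\zeta$. The terms involving $L$ therefore cancel in

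$$y(\theta_0)-\sum_j\beta_j\big(U_{K,j}(\theta_0)-\bar U_K(\theta_0)\big),$$

and this difference is $O_{\mathbb P}(1)$. Now (10), with $\theta=\theta_0$ and $\lambda=1$, gives Assumption 3.1(c).

We turn to the equivalence. Let $V=\operatorname{span}\{v_\nu:\nu\in\Lambda\}$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. If $Bc\in V$, then $\mathbb E[g(c^\top s+w)]=0$ for some $w\in\mathcal V$. Since $s$ and $w$ are centred, Lemma 2.1 gives $c^\top s=-w$. Under (i), the map $\Pi B$ is thus injective. Then $Q=(B^*\Pi B)^{-1}B^*\Pi$ annihilates $V$, and (ii) follows from Lemma A.1(ii).

Statement (ii) implies (iii) with $\psi=Qg$. If (iii) holds, Lemma A.1(i) and (ii) force $\mathbb E[\psi w_\nu]=0$ for all $\nu\in\Lambda$, because $b_\nu(n)^2/n\to\infty$. Then $c^\top s\in\mathcal V$ implies $\mathbb E[\psi s^\top]c=0$, so $c=0$. $\square$

### A.4 Proof of Theorem 3.5

We need to show that the long-memory and short-memory parts are nearly independent. This follows from a cumulant bound that requires no smoothness of $G$. Related moment bounds go back to Taqqu [22].

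**Lemma A.2.** *Let $k_1,\ldots,k_4$ be positive reals with $k_4>1$. Let $\phi_1,\ldots,\phi_4$ belong to $L^8$ of the standard Gaussian measure on $\mathbb R^d$, and suppose that the Hermite expansion of $\phi_i$ contains only indices with $\nu\cdot D\ge k_i$. Then*

$$\sum_{1\le t_1,\ldots,t_4\le n}\big|\operatorname{cum}\big(\phi_1(Z_{t_1}),\ldots,\phi_4(Z_{t_4})\big)\big|\le C\,n^{4-\frac12\sum_i\min(k_i,1)-\epsilon}\prod_i\|\phi_i\|_8,$$

*where $C$ and $\epsilon$ do not depend on the $\phi_i$.*

*Proof.* By density we may assume that the $\phi_i$ are polynomials, and by scaling that $\|\phi_i\|_8=1$. Fix which of the $t_i$ coincide. The cumulant is then a polynomial $\kappa(\rho)$ in the vector $\rho$ of correlations $r_c(t-t')$ between the distinct times.

By the diagram formula, every monomial of $\kappa$ comes from a connected multigraph in which vertex $i$ has weighted degree at least $k_i$. Edges between coinciding times contribute the factor one. Each such multigraph contains a member of the finite set $\mathcal G$ of minimal ones. Thus every monomial of $\kappa$ is divisible by the monomial $\rho^{\mathfrak g}$ of some $\mathfrak g\in\mathcal G$.

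The covariance matrices of $Z$ at up to four distinct times are uniformly positive definite. Each is nonsingular, because the spectral measures have no atoms. Any limit of such matrices is block diagonal with blocks of the same kind, because $r_c(t)\to0$.

Consequently, for small $\delta>0$, the formula for the Gaussian density extends holomorphically to complex correlations within sup-distance $3\delta$ of any possible $\rho$. There its modulus is at most $Ce^{C\delta\|z\|^2}$ times the density at $\rho$. Hölder's inequality with exponents $2,8,8,8,8$ shows that all joint moments, and hence $\kappa$, are bounded by $C$ on this set.

Given $\rho$, expand $\kappa$ around zero in those coordinates that have modulus less than $\delta$, keeping the other coordinates fixed. By Cauchy's inequality, a coefficient of total degree $j$ is at most $C(2\delta)^{-j}$. We sum the resulting geometric series, using the divisibility above and the fact that the fixed coordinates have modulus at least $\delta$. This gives

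$$|\kappa(\rho)|\le C\sum_{\mathfrak g\in\mathcal G}|\rho^{\mathfrak g}|\le C\sum_{\mathfrak g\in\mathcal G}\ \prod_{i<j}\langle t_i-t_j\rangle^{-x_{ij}},$$

where $x_{ij}$ is the weight of the edges of $\mathfrak g$ between $i$ and $j$.

It remains to sum one such product. Fix the order of the times, and restrict the three consecutive gaps to dyadic ranges of sizes $n^{u_1},n^{u_2},n^{u_3}$, with $u_l\in[0,1]$. There are $O(\log^3n)$ such cases. For $0<v<1$, let $\pi_v$ be the partition of the vertices obtained by cutting the gaps with $u_l>v$. Each case contributes $O(n^E)$, where

$$E=1+\sum_lu_l-\sum_{i<j}x_{ij}\max_{l\text{ between }i,j}u_l=\int_0^1\sum_{A\in\pi_v}\big(1-\tfrac12x(\partial A)\big)\,dv$$

and $x(\partial A)$ is the weight of the edges leaving $A$.

Compare the term of a cell $A$ with $\sum_{i\in A}(1-\frac12\min(k_i,1))$. For $A=\{i\}$ the term is no larger, and for $A=\{4\}$ it is strictly smaller. For $|A|\in\{2,3\}$ it is strictly smaller, since connectedness makes it less than $1$. For $|A|=4$ it equals $1$, while the comparison sum is at least $2$. The inequality is thus strict for each of the finitely many partitions, and the lemma follows. $\square$

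*Proof of Theorem 3.5.* By the proof of Lemma A.1, a centred $\psi\in L^2(\mathbb P_{\theta_0})$ has partial sums of variance $O(n)$ if and only if $\psi\in\mathcal S$. In that case

$$\operatorname{Var}\Big(\sum_{t\le n}\psi(X_t)\Big)\le Cn\,\mathbb E[\psi^2],\qquad \Gamma(\psi,\psi)=\sum_{\nu\cdot D>1}\gamma_\nu\,\mathbb E[\psi(X_0)h_\nu(Z_0)]^2. \tag{15}$$

We have $|r_c(t)|<1$ for $t\ne0$. So (13) and dominated convergence give $\gamma_\nu\to1$ as $|\nu|\to\infty$. With (5), this shows that $\Gamma$ is equivalent to the $L^2$ inner product on $\mathcal S$.

Now $c^\top Jc=0$ if and only if $c^\top\psi^\star=0$. This means that $c^\top s$ is orthogonal to $\mathcal S$, that is, $c^\top s\in\mathcal V$. This proves the first assertion. For the last one, note that the long-run covariance matrix of $A^{-1}\psi-J^{-1}\psi^\star$ equals $A^{-1}\Gamma(\psi,\psi^\top)A^{-\top}-J^{-1}$.

We prove the limit statements in three steps. Write $K=K_n$, $\lambda=1/\log K$ and $\bar B=\bar B(\hat\theta_n)$. We keep the notation of Section A.3. A quantity is called *negligible* if it is $O_{\mathbb P}(K^{-\epsilon})$ for some $\epsilon>0$. It remains negligible after division by any power of $\lambda$.

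*Step 1: the weight operator.* Let $\Omega=\sum_t\mathbb E[R_0\otimes R_t]$. By (1), the coordinates of $R_0$ satisfy $\sum_i\|R_0^i\|_8^2<\infty$. By (13), we have $|\operatorname{Cov}(\tilde R_j^i,\tilde R_l^k)|\le c_{j-l}\|R_0^i\|_2\|R_0^k\|_2$ with $\sum_lc_l\le C$, and $\|\mathbb E[\tilde R_1^{\otimes2}]-\Omega\|=O(N^{-\epsilon})$. Also, $\xi_j$ and $\tilde R_l$ are uncorrelated for all $j,l$.

Write each fourth moment as three products of covariances plus a cumulant. We apply Lemma A.2 coordinatewise, first with $(D_*,D_*,D_*,D_*)$ and then with $(\nu\cdot D,\nu\cdot D,D_*,D_*)$. This gives

$$\mathbb E\Big\|\frac1K\sum_j\tilde R_j^{\otimes2}-\mathbb E[\tilde R_1^{\otimes2}]\Big\|_{\rm HS}^2\le\frac CK+\frac{Cn^{2-\epsilon}}{K^2N^2},\qquad \mathbb E\Big\|\frac1K\sum_j\xi_{j,\nu}\tilde R_j\Big\|^2\le\frac CK+\frac{Cn^{3-\nu\cdot D-\epsilon}}{K^2Nb_\nu(N)^2}.$$

Both bounds are $O(1/K)$, since $K\sim\log n$. The average of the $\tilde R_j$ is $O_{\mathbb P}(K^{-1/2})$.

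By Theorems 3.2 and 3.3, $\hat\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2})$. In the Gaussian class, $\mathbb E\|\bar B_{K,j}-B\|^2=O(N^{-\epsilon})$, and likewise $\bar B-B=O_{\mathbb P}(n^{-\epsilon})$. By (7), replacing $\theta_0$ with $\hat\theta_n$ thus changes the centred block sums by $O_{\mathbb P}(n^{-\epsilon})$ in mean square over $j$. We absorb this change into the $\tilde R_j$. Then (14) and Lemma A.1(iii) give

$$S_K(\hat\theta_n)=L\Sigma L^*+L\Xi^*+\Xi L^*+\hat\Omega, \tag{16}$$

where $\Sigma-\mathrm{Id}$ and $\hat\Omega-\Omega$ are negligible, and the cross-covariance satisfies $\|\Xi\|=O_{\mathbb P}(K^{-1/2})$.

*Step 2: removal of the long memory.* Fix $c\in\mathbb R^p$, and put $u=W_n\bar Bc$, $u^V=u-\Pi u$ and $x=L^*u=L^*u^V$. Then $\|u\|=O_{\mathbb P}(1/\lambda)$. By Lemma A.1(i), $b_\nu(N)^2/N\ge K/C$. As the $v_\nu$ span $V$, it follows that $\|u^V\|\le CK^{-1/2}\|x\|$. By (16), the equation defining $u$ reads

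$$L(\Sigma x+\Xi^*u)=\bar Bc-\Xi x-(\hat\Omega+\lambda)u. \tag{17}$$

Taking the inner product with $u^V$ gives $(1-o_{\mathbb P}(1))\|x\|^2\le\|x\|\,O_{\mathbb P}(K^{-1/2}/\lambda)$. Therefore

$$\|x\|=O_{\mathbb P}(K^{-1/2}/\lambda), \tag{18}$$

and $u^V$ is negligible. Applying $\Pi$ to (17) now shows that $u-u_\lambda$ is negligible, where

$$u_\lambda=(\Pi\Omega\Pi+\lambda)^{-1}\Pi Bc\in V^\perp .$$

By Lemma A.1(i), $\mathbb E[\zeta_\nu^2]\le CK^{1-\nu\cdot D}$. Together with (18), this shows that $\langle u,L\zeta\rangle=x^\top\zeta$ is negligible. We conclude from (14) that

$$\langle u,y(\theta_0)\rangle=\frac1{\sqrt n}\sum_{t\le n}\langle u_\lambda,g(X_t)\rangle+o_{\mathbb P}(1). \tag{19}$$

*Step 3: the limit.* For $v\in\mathbb H$, put $\psi_v=-\langle v,g\rangle$. By Lemma 2.1, these functions are dense among the centred functions in $L^2$. We have $\psi_v\in\mathcal S$ if and only if $v\in V^\perp$. Since $\mathcal S$ is closed and of finite codimension, the set $\{\psi_v:v\in V^\perp\}$ is dense in $\mathcal S$.

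For $v\in V^\perp$ we have $\langle v,\Omega v\rangle=\Gamma(\psi_v,\psi_v)$ and $\langle v,Bc\rangle=\Gamma(\psi_v,c^\top\psi^\star)$. So $u_\lambda$ minimises

$$\Gamma(\psi_v-c^\top\psi^\star,\psi_v-c^\top\psi^\star)+\lambda\|v\|^2$$

over $V^\perp$. As $\lambda\to0$, it follows that $\psi_{u_\lambda}\to c^\top\psi^\star$ in $L^2$.

Hence $\hat J_nc=\bar B^*u=\mathbb E[s\psi_{u_\lambda}]+o_{\mathbb P}(1)\to Jc$ in probability. Since $c$ was arbitrary, (15) and (19) give

$$\bar B^*W_ny(\theta_0)=-\frac1{\sqrt n}\sum_{t\le n}\psi^\star(X_t)+o_{\mathbb P}(1).$$

The identity (11) holds for any weight. We use it with $\theta=\hat\theta_n$ and $W=W_n$, where Taylor's theorem gives $z=y(\theta_0)+O_{\mathbb P}(n^{-1/2})$. This proves the stated expansion.

The remaining central limit theorem is of Breuer–Major type [7]. For $\nu\cdot D>1$, the sum $n^{-1/2}\sum_{t\le n}h_\nu(Z_t)$ lies in a fixed Wiener chaos, and its fourth cumulant tends to zero by Lemma A.2. Finitely many such sums have converging covariances, so they are jointly asymptotically normal by the fourth moment theorem [20, Theorems 5.2.7 and 6.2.3]. The tail of the Hermite expansion of $\psi^\star\circ G$ is controlled uniformly in $n$ by (13). Thus $n^{-1/2}\sum_{t\le n}\psi^\star(X_t)$ converges in distribution to $N(0,J)$. $\square$

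### A.5 Proof of Theorem 4.1

*(i)* Let $m=\lfloor1/D\rfloor$. Condition (4) holds at $\theta$ if and only if the matrix

$$I(\theta)-\sum_{k=1}^ms_k(\theta)s_k(\theta)^\top$$

is nonsingular. This matrix is continuous in $\theta$, because $s_\theta(F_\theta^{-1}(\Phi(z)))$ is continuous in $\theta$ and locally bounded in $L^4$. The set on which (4) holds is therefore open.

Suppose that the matrix is singular on a nonempty open set. On a smaller open set its rank is constant, and its kernel contains a continuous field of unit vectors. Peano's theorem gives a $C^1$ integral curve $\theta(u)$ of this field. Along the curve,

$$\theta'(u)^\top s_{\theta(u)}=\sum_{k=1}^m\beta_k(u)\,h_k(z_{\theta(u)})$$

with continuous coefficients $\beta_k$. Integrate this identity against $p_{\theta(u)}$ up to $x$, using $\int_{-\infty}^zh_k\varphi=-k^{-1/2}h_{k-1}(z)\varphi(z)$. We find that, for every $x$, the function $z(u)=z_{\theta(u)}(x)$ solves

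$$z'(u)=P_u(z(u)),\qquad P_u=-\sum_{k=1}^m k^{-1/2}\beta_k(u)h_{k-1}.$$

Choose $u_0$ at which the degree of $P_u$ is largest, and suppose that this degree is at least two. For $u$ near $u_0$ and all large $z$, the value $P_u(z)$ then has a fixed sign and modulus at least $\epsilon z^2$. A solution with a sufficiently large value at $u_0$ explodes near $u_0$, either forwards or backwards in time. This is impossible, since $z_{\theta(u_0)}$ maps $\mathcal X$ onto $\mathbb R$ and $z_{\theta(u)}(x)$ is always finite.

Hence every $P_u$ is affine, and $z_{\theta(u)}$ is an increasing affine function of $H=z_{\theta(u_0)}$. So $\theta(u)$ is a normal curve, contrary to the assumption. This proves density.

For uniformity, note that by (4) and Lemma 2.1 the columns of $B$ and the vectors $v_1,\ldots,v_m$ are linearly independent. They depend continuously on $\theta_0$. The maps $Q$ of Section A.3 are therefore uniformly bounded over $\Theta'$.

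The moment bounds of Lemma A.1 have constants that depend only on $D$ and on (1). The same is true of the bound $CN^{-\epsilon}$ for the variance of a mean of $N$ values of $g_\theta$ or $\partial_\theta g_\theta$. The map $(\theta,\theta_0)\mapsto\mathbb E_{\theta_0}[g_\theta]$ is continuous and vanishes only on the diagonal, and $g_\theta$ is Lipschitz in $\theta$. So $\tilde\theta_n$ is uniformly consistent. All probability bounds in Sections A.2 and A.3 are thus uniform.

*(ii)* After an affine change of $H$, we may assume that $\mu(0)=0$ and $\sigma(0)=1$. The functions $\mu$ and $\sigma$ are $C^1$, since $z_{\theta(u)}=(H-\mu(u))/\sigma(u)$.

Let $a=n^{-D}$ and $u\in\{0,\delta_0a\}$, where $\delta_0>0$ is small. Let $H(X_t)$ be the stationary Gaussian process with mean $\mu(u)$ and covariance

$$(1-2a)\langle t\rangle^{-D}+a\,(\kappa_u-|t|/n)_+,\qquad \kappa_u=2+\frac{\sigma(u)^2-1}{a}=2+O(\delta_0).$$

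Both terms are covariance functions by Pólya's criterion, and the variance is $\sigma(u)^2$. For small $\delta_0$ and large $n$, the second term is at most $\frac52\langle t\rangle^{-D}$. The correlation function therefore lies in $\mathcal R_D$.

For $|t|<n$, the second term equals $a(1-|t|/n)+a(\kappa_u-1)$. The transformed sample is thus a Gaussian vector whose law does not depend on $u$, plus an independent common shift with law $N(\mu(u),a(\kappa_u-1))$. The two laws of the shift have total variation distance $O(\delta_0)$. The two laws of the sample are therefore within distance $1/2$ when $\delta_0$ is small.

The two parameter values differ by at least a constant multiple of $a$, and Le Cam's two-point inequality gives the claim. If $\sigma$ is constant, then $\kappa_u=2$, and the same argument works with $u\in\{0,\delta_0\sqrt a\}$. $\square$

### A.6 Proof of Lemma 4.2

Suppose that $c^\top s$ is a polynomial in $z=z_{\theta_0}(x)$. As $z\to-\infty$, for some constant $\kappa$ it equals

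$$\kappa\log\Phi(z)+O(1)=-\kappa\big(z^2/2+\log|z|\big)+O(1).$$

No polynomial grows like $\log|z|$, so $\kappa=0$. The polynomial is then bounded on a half-line, and hence constant. Since the score is centred, $c^\top s=0$. As $I(\theta_0)$ is nonsingular, $c=0$. $\square$
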